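\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs,mathtools,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\cP}{\mathscr P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\de}{\mathrm d}
\newcommand{\dist}{\mathsf d}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ov}[1]{\overline{#1}}

\title[Large deviations at speed $\log N$]{On mixtures of quantum neural networks with large deviations at speed $\log N$ at the end of training}
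\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how far the limit theorems for a mixture of $N$ quantum neural networks, initialized uniformly and trained by gradient flow, can be improved. On bounded time intervals, the mixture is known to be exponentially equivalent to its independent mean-field copy at speed $(\log N)^\beta$ for $\beta<1$, and we observe that every speed $o(N)$ is allowed. Our main result is that, uniformly in time, the equivalence can fail already at speed $\log N$, even when the data are fitted exactly and propagation of chaos holds uniformly in time. For each $k\ge2$ we give an explicit circuit with $2k+2$ parameters and two training points for which a small fixed deviation has probability asymptotic to a constant times $N^{-1/(k-1)}$. Its fully trained empirical measure satisfies a large deviation principle at speed $\log N$. For these circuits, the central limit theorem holds at the end of training if and only if $k\le3$. For $k\ge4$ the fluctuations have order $N^{-2/k}$ and an explicit non-Gaussian limit.
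\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
A quantum neural network (QNN) computes a function $f(\theta,x)$ by measuring an observable on a state prepared from an input $x$ and trainable angles $\theta\in\T^d$. Averaging $N$ copies of the circuit, each with its own angles, gives the Mixture of Experts (MoE)
\begin{equation}\label{eq:moe}
F_N(\Theta,x)\coloneqq\frac1N\sum_{i=1}^Nf(\theta^i,x),\qquad \Theta=(\theta^1,\dots,\theta^N).
\end{equation}
If the angles are drawn independently and uniformly, and then trained by gradient flow on a quadratic loss, the experts form a particle system $\Theta_t^N$ with a smooth mean-field interaction on a compact space. It is compared with the system $\ov\Theta{}_t^N$ of independent particles that start at the same points and follow the limiting dynamics. We denote by $\dist_T^N$ the largest Wasserstein distance between the two empirical measures up to time $T$.

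Reference \cite{MPD} proves propagation of chaos for this model on bounded time intervals. Reference \cite{MH} studies the central limit theorem (CLT) and Sanov's principle, again on bounded intervals. For $d>4$ it obtains
\begin{equation}\label{eq:known}
\PP(\dist_T^N>\varepsilon)\le C_T\,\varepsilon^{-2}N^{-2/d},
\end{equation}
and deduces that the two systems are exponentially equivalent at speed $(\log N)^\beta$ for $\beta<1$. It notes that \eqref{eq:known} does not give the customary speed $N$. It also asks whether the CLT holds uniformly in time, with emphasis on the case where the loss tends to zero.

For classical particle systems and networks, Gaussian fluctuations and large deviations at speed $N$ on bounded intervals are well established \cite{BH,DG,HW}. Less is known for long times. Reference \cite{CRBV} bounds the fluctuations, under assumptions on the long-time behavior of the limit, when $t\to\infty$ after $N\to\infty$, and leaves aside the opposite order. Time-uniform bounds are proved in \cite{GNS} in a contractive regime, and in \cite{GB} when the square root of the mean-field loss is integrable in time. In the other direction, \cite{WY} constructs classical networks and special initial laws for which the error on the training inputs, maximized over time, decays only like a power of $1/\log N$. This excludes a time-uniform CLT for general smooth models.

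In this paper we keep the circuit model and the uniform initialization of \cite{MH}, and we look at the fully trained mixture, whose error on the training inputs is zero in our examples. To our knowledge, these are the first examples of smooth mean-field training with a large deviation principle at logarithmic speed, and the first with an identified non-Gaussian fluctuation limit at the end of training.

\subsection{Our results}
On bounded intervals the question of the speed has a short answer, which follows from standard tools (Proposition~\ref{prop:finite}). Every speed $o(N)$ is allowed in every dimension, and the speed $N$ is not, unless the circuit is constant on the training inputs. One might therefore regard the logarithmic speed and the polynomial bound \eqref{eq:known} as artifacts of the proof. We show that both occur on the infinite time interval (see Theorem~\ref{thm:LD} for the precise statement).

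\begin{thm}\label{thm:informal1}
For every integer $k\ge2$ there are a QNN with $d=2k+2$ parameters, two training points and a test input $x_*$ such that, under uniform initialization, the following holds. The mean-field limit fits the data exactly as $t\to\infty$, and so does the MoE with probability at least $1-Ce^{-cN}$. For every small $\varepsilon>0$,
\[
\PP(\dist_\infty^N>\varepsilon)\sim C_{k,\varepsilon}\,N^{-\frac1{k-1}}=C_{k,\varepsilon}\,N^{-\frac2{d-4}},
\]
with an explicit $C_{k,\varepsilon}>0$. The trained prediction at $x_*$ exceeds its mean-field value by $\varepsilon$ with a probability of the same order. The fully trained empirical measure satisfies a large deviation principle at speed $\log N$.
\end{thm}

For these circuits, then, time-uniform exponential equivalence holds at speed $(\log N)^\beta$ exactly when $\beta<1$. Moreover, for even $d\ge6$, no time-uniform version of \eqref{eq:known} can have an exponent larger than $2/(d-4)$, even if it is restricted to circuits that fit the data and for which $\dist_\infty^N\to0$. The same family gives a negative answer to the question on the CLT (see Theorem~\ref{thm:CLT}).

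\begin{thm}\label{thm:informal2}
For the circuits of Theorem~\ref{thm:informal1}, the fully trained empirical measure satisfies the CLT if and only if $k\le3$. For $k\ge4$, the trained prediction at $x_*$ fluctuates around its mean-field value on the scale $N^{-2/k}$. The limit law has infinite mean and is given by a quadratic functional of two Poisson processes, plus an independent Gaussian variable when $k=4$.
\end{thm}

We now describe the mechanism. Each expert contains two copies of the $k$-qubit global cost function that serves in \cite{Cerezo} as the basic example of a barren plateau. The time needed to leave the flat region of this function has a polynomial tail. An expert that is still there changes the output by about $1/N$. The other experts compensate, and the compensation becomes cheaper as they slide along a circle of exact fits. On a suitable clock they slide with velocity of order $N^{-2}$. A single expert that stays on the plateau for a time of order $N^2$ therefore moves the whole population by a distance of order one. When it leaves, the loss tends to zero, but the displacement remains.

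The probabilistic step is the single big jump principle for heavy-tailed sums \cite{Nagaev}. That a small residual can drive parameters over a long distance is familiar from matrix factorization \cite{RC}, and a sampling imbalance also acts through its square in \cite{WY}. The main work here is to reduce the $N$-particle flow to one scalar quantity for all times, outside an event of exponentially small probability.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} defines the circuits and states the results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} lists some open questions.

\section{Preliminaries and notation}\label{sec:prelim}
We let $\T=\R/2\pi\mathbb Z$ and give $\T^d$ its Euclidean distance. The Wasserstein distances on $\cP(\T^d)$ are $\W_1$ and $\W_2$; by compactness, $\W_2^2\le C\W_1$. The uniform measure on $\T^d$ is $\mu_0$. The symbol $\Rightarrow$ denotes convergence in law, and $O_\PP$, $o_\PP$ denote orders in probability.

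\subsection{Large deviations}
\begin{defn}
Let $\ell_N\to\infty$. Random elements $X_N$ of a metric space satisfy a large deviation principle (LDP) at speed $\ell_N$ with rate functional $I$ if $I$ has compact sublevel sets and
\[
\liminf_N\frac{\log\PP(X_N\in A)}{\ell_N}\ge-\inf_AI\quad(A\text{ open}),\qquad
\limsup_N\frac{\log\PP(X_N\in A)}{\ell_N}\le-\inf_AI\quad(A\text{ closed}).
\]
Two sequences $X_N$, $\ov X_N$ are exponentially equivalent at speed $\ell_N$ if $\ell_N^{-1}\log\PP(\mathrm{dist}(X_N,\ov X_N)>\varepsilon)\to-\infty$ for every $\varepsilon>0$.
\end{defn}

By Sanov's theorem, the empirical measure of $N$ independent samples of $\mu_0$ satisfies an LDP at speed $N$ whose rate is the relative entropy $\mathrm{Ent}(\cdot\,|\mu_0)$. An LDP is carried to the image by a continuous map. The rate functional is unique, and it is shared by sequences that are exponentially equivalent at the same speed. See \cite[Theorems 6.2.10, 4.2.1, 4.2.13 and Lemma 4.1.4]{DZ}.

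\subsection{Quantum neural networks}
As in \cite{MPD,MH}, an expert on $m$ qubits is
\begin{equation}\label{eq:model}
\begin{aligned}
f(\theta,x)&=\langle0^m|U^\dagger(\theta,x)\,\cO\,U(\theta,x)|0^m\rangle,\\
U(\theta,x)&=V_d(x)e^{-i\theta_d\mathcal G_d/2}\cdots V_1(x)e^{-i\theta_1\mathcal G_1/2}V_0(x).
\end{aligned}
\end{equation}
The $V_j(x)$ are unitary, $\cO$ and the $\mathcal G_j$ are Hermitian with norm at most one, and $f$ is assumed to be $2\pi$-periodic in each angle. Given training points $(x_j,y_j)_{j\le n}$, the loss is $\cL(\Theta)=\frac12\sum_j(F_N(\Theta,x_j)-y_j)^2$.

\subsection{Gradient flow and propagation of chaos}
Let $\mu_\Theta=\frac1N\sum_i\delta_{\theta^i}$. The gradient flow $\dot\Theta=-N\nabla\cL(\Theta)$ reads
\begin{equation}\label{eq:flow}
\frac{\de\theta_t^i}{\de t}=b(\theta^i_t,\mu_{\Theta_t^N}),\qquad
b(\theta,\mu)\coloneqq\sum_{j=1}^n\Big(y_j-\int f(\cdot,x_j)\,\de\mu\Big)\nabla_\theta f(\theta,x_j).
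\end{equation}
Throughout the paper, the $\theta_0^i$ are independent with law $\mu_0$. Since $\cL$ is analytic on a compact manifold, the limit $\Theta^N_\infty=\lim_{t\to\infty}\Theta_t^N$ always exists \cite{Loj}.

The equation $\partial_t\mu_t=-\nabla\cdot(b(\cdot,\mu_t)\mu_t)$ has a unique solution for each initial law, and on bounded intervals the solution depends continuously on that law \cite{Dob}. We write $\mu_t$ for the solution that starts from $\mu_0$. The independent system solves $\de\ov\theta{}^i_t/\de t=b(\ov\theta{}^i_t,\mu_t)$ with $\ov\theta{}^i_0=\theta_0^i$. For $0<T\le\infty$ we set
\[
\dist^N_T\coloneqq\sup_{0\le t<T}\W_2\big(\mu_{\Theta_t^N},\mu_{\ov\Theta{}_t^N}\big).
\]
Exponential equivalence of the two systems up to time $T$ refers to this distance. We say that propagation of chaos holds uniformly in time if $\dist_\infty^N\to0$ in probability.

\subsection{A concentration inequality}
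\begin{lem}\label{lem:DKW}
Let $\Psi^1,\dots,\Psi^N$ be i.i.d.\ right-continuous random functions on $[0,\infty)$ whose initial values and total variations are bounded by a constant. Then, with $C,c>0$ depending only on that constant,
\[
\PP\Big(\sup_{s\ge0}\Big|\frac1N\sum_i\Psi^i(s)-\E\Psi^1(s)\Big|>\varepsilon\Big)\le Ce^{-cN\varepsilon^2}.
\]
\end{lem}
\begin{proof}
By the Jordan decomposition we may assume that $\Psi^i$ is nondecreasing with values in $[0,1]$. Let $U^i$ be independent uniform variables on $[0,1]$ and $\sigma^i=\inf\{s:\Psi^i(s)\ge U^i\}$, so that $\Psi^i(s)=\PP(\sigma^i\le s\,|\,\Psi^i)$. The supremum is at most the conditional expectation of the Kolmogorov--Smirnov statistic $\Delta$ of the $\sigma^i$. The inequality $\PP(\Delta>\varepsilon)\le2e^{-2N\varepsilon^2}$ of \cite{Massart} gives $\E e^{N\Delta^2}\le3$. The claim follows from the inequalities of Jensen and Markov.
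\end{proof}

\section{Large deviations and fluctuations at the end of training}\label{sec:main}
Fix an integer $k\ge2$ and put
\[
d=2k+2,\qquad\gamma=\frac k{2k-2}\in\Big(\frac12,1\Big],\qquad\alpha=2\gamma-1=\frac1{k-1}.
\]
Write $\theta=(\theta_1,\theta_2,z^+,z^-)$ with $z^\pm\in\T^k$. Let $h(z)=\prod_{l=1}^k\sin^2(z_l/2)$ and $g=1-h$, and define
\begin{equation}\label{eq:f12}
f_1=\tfrac12\cos(\theta_1+\theta_2)-g(z^+)-g(z^-),\qquad f_2=\sin\theta_1+\sin\theta_2-g(z^+)+g(z^-).
\end{equation}
Our expert has two training inputs $x_1,x_2$ and one test input $x_*$, with
\begin{equation}\label{eq:example}
f(\cdot,x_1)=\tfrac14f_1,\quad f(\cdot,x_2)=\tfrac14f_2,\quad f(\theta,x_*)=\tfrac12\cos(\theta_1-\theta_2),\qquad y_1=\tfrac18,\quad y_2=0.
\end{equation}

This is a QNN of the form \eqref{eq:model} on $d+2$ qubits. Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices. Take $\mathcal G_j=\mathsf Y_j$ and $V_j=I$ for $j\ge1$, so that $\mathsf Z_j$ and $\mathsf X_j$ have expectations $\cos\theta_j$ and $\sin\theta_j$. Let $V_0(x)$ write the input as a basis state $|x\rangle$ of the last two qubits. Let $P^\pm=I-|1^k\rangle\langle1^k|$ on the qubits that carry $z^\pm$. Then \eqref{eq:example} is produced by $\cO=\sum_x\cO_x\otimes|x\rangle\langle x|$, where
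\begin{gather*}
\cO_{x_1}=\tfrac18(\mathsf Z_1\mathsf Z_2-\mathsf X_1\mathsf X_2)-\tfrac14(P^++P^-),\qquad
\cO_{x_2}=\tfrac14(\mathsf X_1+\mathsf X_2-P^++P^-),\\
\cO_{x_*}=\tfrac12(\mathsf Z_1\mathsf Z_2+\mathsf X_1\mathsf X_2),
\end{gather*}
and $\|\cO\|\le1$.

Outside a null set we use the coordinates $\theta_1=u+w$, $\theta_2=u-w$, with $|u|<\pi/2$ and $w\in\T$. Under $\mu_0$ the variables $u,w,z^+,z^-$ are independent and uniform. With $v=\sin u$,
\begin{equation}\label{eq:f12uw}
f_1=\tfrac12-v^2-g(z^+)-g(z^-),\qquad f_2=2v\cos w-g(z^+)+g(z^-).
\end{equation}
The loss therefore vanishes exactly when every expert lies on the circle
\[
\iota(w)\coloneqq(w,-w,\pi,\dots,\pi),\qquad w\in\T.
\]

The mean-field limit is explicit. Let $\Phi_s$ be the flow of $\nabla h$, and let $\vartheta_s$ follow the flow of $\nabla f_1$ from a uniform point. Its coordinates satisfy $\tan u=e^{-s}\tan u_0$, $w=w_0$ and $z^\pm=\Phi_sz_0^\pm$. Hence $\E f_2(\vartheta_s)=0$, and by uniqueness
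\begin{equation}\label{eq:mf}
\ov\theta_t=\vartheta_{\bar s(t)},\qquad\frac{\de\bar s}{\de t}=\frac1{16}\Big(\frac12-\E f_1(\vartheta_{\bar s})\Big),\qquad\bar s(0)=0.
\end{equation}
The right-hand side is a positive continuous function of $\bar s$, so $\bar s(t)\to\infty$. Almost surely $g(\Phi_sz^\pm_0)\to0$ (Lemma~\ref{lem:plateau}). Thus $\mu_t$ converges to the uniform measure $\mu_\infty$ on the circle, which fits the data and predicts $0$ at $x_*$.

Let $Y_\rho$ be the flow of the field $-\sin w\cos w$ on $\T$, so that $\tan Y_\rho w=e^{-\rho}\tan w$. It is $e^{|\rho|}$-Lipschitz. For $\rho\in[0,\infty]$ let $\nu_\rho$ be the law of $\iota(Y_\rho w_0)$, with $w_0$ uniform. This is a continuous curve of exact fits that starts at $\nu_0=\mu_\infty$. Since $\tan w_0$ is a Cauchy variable,
\[
\kappa(\rho)\coloneqq\E\cos^2Y_\rho w_0=\frac1{1+e^{-\rho}},\qquad\int f(\cdot,x_*)\,\de\nu_\rho=\frac12\tanh\frac\rho2.
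\]
We also need the continuous and strictly increasing functions
\begin{align*}
\Lambda(\rho)&\coloneqq4\int_0^\rho\kappa^2=4\log\frac{1+e^\rho}2-2\tanh\frac\rho2,\\
\omega(\rho)&\coloneqq\W_2(\nu_\rho,\nu_0)=\Big(\frac4\pi\int_0^{\pi/2}(w-Y_\rho w)^2\,\de w\Big)^{1/2}.
\end{align*}
In the last formula, the upper bound comes from the coupling $(Y_\rho w_0,w_0)$. The lower bound follows by applying the $1$-Lipschitz map $w\mapsto\mathrm{dist}(w,\{0,\pi\})$, since the monotone coupling is optimal on an interval. Note that $\omega(\infty)=\pi/\sqrt6$. Finally, set
\begin{equation}\label{eq:ck}
\tau_0(\zeta)\coloneqq\int_0^\infty\frac{\de t}{\prod_{l=1}^k(\zeta_l^2+t)},\qquad c_k\coloneqq\pi^{-k}\,\mathrm{Leb}\{\zeta\in\R^k:\tau_0(\zeta)>1\}.
\end{equation}
We will see that $0<c_k<\infty$.

\subsection{Our main results}
We begin with bounded time intervals, for an arbitrary circuit.

\begin{prop}\label{prop:finite}
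Let $f$ be any QNN of the form \eqref{eq:model}, with any $d\ge1$ and any training set, and let $T<\infty$.
\begin{itemize}
\item[a.] There are $C,c>0$, independent of $N$ and $\varepsilon$, such that $\PP(\dist_T^N>\varepsilon)\le Ce^{-cN\varepsilon^2}$. Hence the two systems are exponentially equivalent up to time $T$ at every speed $o(N)$.
\item[b.] Suppose that $f(\cdot,x_j)$ is not constant for some $j$. Then the two empirical processes satisfy LDPs at speed $N$ in $C([0,T];\cP(\T^d))$ with different rate functionals. Hence they are not exponentially equivalent at speed $N$.
\end{itemize}
\end{prop}

Item b shows that the equality of rate functionals in \cite[Theorem 3.2(a)]{MH} cannot hold if it is read as a statement about the laws of these two processes. No result of \cite{MH} is used below.

\begin{thm}\label{thm:LD}
Let $k\ge2$ and consider the model \eqref{eq:example} with uniform initialization.
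\begin{itemize}
\item[a.] There are $C,c>0$ such that $\PP(\cL(\Theta_\infty^N)=0)\ge1-Ce^{-cN}$.
\item[b.] For every $0<\rho<\infty$,
\[
\lim_{N\to\infty}N^{\alpha}\,\PP\big(\dist_\infty^N>\omega(\rho)\big)=\lim_{N\to\infty}N^{\alpha}\,\PP\Big(F_N(\Theta_\infty^N,x_*)>\frac12\tanh\frac\rho2\Big)=\frac{2c_k}{\Lambda(\rho)^{\gamma}}.
\]
In particular, propagation of chaos holds uniformly in time, and the two systems are exponentially equivalent up to time $\infty$ at speed $\ell_N$ if and only if $\ell_N=o(\log N)$.
\item[c.] The measures $\mu_{\Theta_\infty^N}$ satisfy an LDP in $(\cP(\T^d),\W_2)$ at speed $\log N$, with rate functional
\[
I(\nu)=\begin{cases}0&\text{if }\nu=\mu_\infty,\\ 1/(k-1)&\text{if }\nu=\nu_\rho\text{ for some }0<\rho\le\infty,\\+\infty&\text{otherwise.}\end{cases}
\]
\end{itemize}
\end{thm}

To describe the fluctuations, let $\Pi^+,\Pi^-$ be independent Poisson processes of rate one. For $k\ge4$ put
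\begin{equation}\label{eq:Z}
\cZ\coloneqq\int_0^\infty\big(\Pi^+(c_kt^{-\gamma})-\Pi^-(c_kt^{-\gamma})\big)^2\,\de t.
\end{equation}
The integrand has mean $2c_kt^{-\gamma}$ with $\gamma<1$, and it vanishes for large $t$. Thus $0<\cZ<\infty$ almost surely, while $\E\cZ=\infty$.

\begin{thm}\label{thm:CLT}
In the setting of Theorem~\ref{thm:LD}, let $\phi\in C^2(\T^d)$ and $J(\phi)=\int\phi(\theta)\cos(\theta_1-\theta_2)\,\de\mu_\infty$. Let $\mathcal N_\phi$ be a centered Gaussian variable with variance $\mathrm{Var}_{\mu_\infty}(\phi)$, independent of $\cZ$. Then, with $L_N=\min(N^{1/2},N^{2/k})$,
\[
L_N\int\phi\,\de\big(\mu_{\Theta_\infty^N}-\mu_\infty\big)\ \Rightarrow\
\begin{cases}\mathcal N_\phi&\text{if }k=2,3,\\ \mathcal N_\phi+J(\phi)\cZ&\text{if }k=4,\\ J(\phi)\cZ&\text{if }k\ge5.\end{cases}
\]
For the prediction $\phi=f(\cdot,x_*)$ one has $J(\phi)=1/4$ and $\mathrm{Var}_{\mu_\infty}(\phi)=1/8$.
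\end{thm}

\begin{rem}
The CLT for the prediction at fixed times gives no sign of this transition. By \eqref{eq:early} below, $\sqrt NF_N(\Theta^N_t,x_*)\Rightarrow\mathcal N(0,1/8)$ for every $k$ and every finite $t$. For $k\ge4$ the limits $N\to\infty$ and $t\to\infty$ therefore do not commute for the fluctuations, although they commute for the empirical measure. For $k=3$ the CLT holds at $t=\infty$, but Theorem~\ref{thm:LD}b gives $N\,\E F_N(\Theta^N_\infty,x_*)^2\ge c\sqrt N$ for large $N$.
\end{rem}

\section{Proofs}\label{sec:proofs}
\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Let $\mathbf f=(f(\cdot,x_j))_{j\le n}$ and $\eta_T=\sup_{t\le T}|\int\mathbf f\,\de(\mu_{\ov\Theta{}^N_t}-\mu_t)|$. By \eqref{eq:flow}, the quantity $\Delta(t)=\max_i|\theta_t^i-\ov\theta{}_t^i|$ satisfies $\Delta(t)\le C\int_0^t(\Delta+\eta_T)$. Gr\"onwall's inequality gives $\dist_T^N\le C\eta_T$. Item a follows from Lemma~\ref{lem:DKW}, applied to the components of $\mathbf f(\ov\theta{}^i_{\min(t,T)})$.

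For an initial law $\lambda$, let $\mathcal S\lambda$ be the solution of the nonlinear continuity equation, and let $\ov{\mathcal S}\lambda$ be the transport of $\lambda$ by the fixed field $b(\cdot,\mu_t)$. Both maps are continuous, and they send $\mu_{\Theta_0^N}$ to the two empirical processes. By Sanov's theorem both processes satisfy LDPs at speed $N$. The first rate equals $\mathrm{Ent}(\lambda|\mu_0)$ at $\mathcal S\lambda$ and is infinite off the range of $\mathcal S$. The second has the same form with $\ov{\mathcal S}$.

Let $f(\cdot,x_j)$ be nonconstant, and let $\lambda$ have density $1+\frac14(f(\cdot,x_j)-\int f(\cdot,x_j)\,\de\mu_0)$ with respect to $\mu_0$. Then $\mathbf m=\int\mathbf f\,\de(\lambda-\mu_0)\ne0$. The function $\phi=\mathbf m\cdot\mathbf f$ is not constant, because $\int\phi\,\de(\lambda-\mu_0)=|\mathbf m|^2$. Since $b(\cdot,\lambda)-b(\cdot,\mu_0)=-\nabla\phi$,
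\[
\frac{\de}{\de t}\Big|_{t=0}\int\phi\,\de\big((\mathcal S\lambda)_t-(\ov{\mathcal S}\lambda)_t\big)=-\int|\nabla\phi|^2\,\de\lambda<0.
\]
So at $\mathcal S\lambda$ the first rate is finite and the second is infinite.
\end{proof}

From now on we consider the model \eqref{eq:example}. Constants $C,c>0$ depend only on $k$ unless stated otherwise, and $\|\cdot\|$ is the norm of $L^2(0,\infty)$. We first study the time spent on the plateau. For $z$ uniform on $\T^k$, let
\[
G(s,z)\coloneqq g(\Phi_sz),\qquad\bar a(s)\coloneqq\E G(s,z).
\]
We have $\partial_sG=-|\nabla h|^2(\Phi_sz)$. So $G$ is nonincreasing in $s$, almost surely $0<G\le1$, and one more differentiation gives
\begin{equation}\label{eq:G2}
|\partial_s^2G|\le C|\partial_sG|,\qquad|\bar a''|\le C|\bar a'|.
\end{equation}

\begin{lem}\label{lem:plateau}
We have $0<c_k<\infty$, and there is an almost surely finite $\tau=\tau(z)$ such that
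\begin{itemize}
\item[(i)] $\int_0^\infty|G(s,z)-\mathbf 1_{\{s\le\tau\}}|\,\de s\le C$;
\item[(ii)] $\PP(\tau>s)\sim c_ks^{-\gamma}$ as $s\to\infty$;
\item[(iii)] $s\,\bar a'(s)\to0$ as $s\to\infty$.
\end{itemize}
\end{lem}
\begin{proof}
Along the flow, $\frac{\de}{\de s}\cos^2(z_l/2)=-h\cos^2(z_l/2)$. Let $h_l=\sin^2(z_l/2)$ be the initial factors, with $|z_l|\le\pi$, and let $\sigma(s)=\int_0^sh(\Phi_{s'}z)\,\de s'$. Then
\[
\sigma'=h(\Phi_sz)=\tilde h(\sigma)\coloneqq\prod_{l=1}^k\big(1-(1-h_l)e^{-\sigma}\big).
\]
Define $\tau=\int_0^1\de\sigma/\tilde h(\sigma)$, the time at which $\sigma=1$. Then $\int_0^\tau(1-G)=1$. After time $\tau$ we have $\sigma'\ge(1-e^{-1})^k$, and so
\begin{equation}\label{eq:Gtail}
G(s,z)\le ke^{-\sigma(s)}\le ke^{-c(s-\tau)}\qquad(s\ge\tau).
\end{equation}
This proves (i).

The function $\tau_0$ is positive and homogeneous of degree $-(2k-2)$. Hence $c_k$ is a positive multiple of the integral of $\tau_0^\gamma$ over $\{0<\zeta_1\le\dots\le\zeta_{k-1}\le\zeta_k=1\}$. From $\zeta_1^2+t\ge\zeta_1^{1/2}t^{3/4}$ we get $\tau_0\le C\zeta_1^{-1/2}\zeta_2^{-3/2}\prod_{l\ge3}\zeta_l^{-2}$. Integrate in the order $\zeta_1,\zeta_2,\dots$. The first integral converges since $\gamma/2<1$. For $2\le j\le k-1$, the power of $\zeta_j$ to be integrated is $(j-1)(1-2\gamma)=-\frac{j-1}{k-1}>-1$. So $c_k<\infty$.

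For $0\le\sigma\le1$,
\begin{equation}\label{eq:factor}
1-(1-h_l)e^{-\sigma}\ge\max(h_l,1-e^{-\sigma})\ge c\,(z_l^2/4+\sigma).
\end{equation}
Put $\lambda=s^{-1/(2k-2)}$ and substitute $z=2\lambda\zeta$, $\sigma=\lambda^2t$. By \eqref{eq:factor} and dominated convergence, $\tau(2\lambda\zeta)/s$ is at most $C\tau_0(\zeta)$ and tends to $\tau_0(\zeta)$ for almost every $\zeta$. The set $\{C\tau_0>1\}$ has finite measure and $\{\tau_0=1\}$ is null. Therefore
\[
s^\gamma\,\PP(\tau>s)=\pi^{-k}\,\mathrm{Leb}\{\zeta:2\lambda\zeta\in[-\pi,\pi]^k,\ \tau(2\lambda\zeta)>s\}\longrightarrow c_k.
\]

For (iii), the flow property gives $\partial_sG=\nabla h\cdot\nabla_zG$. Integration by parts yields $\bar a'(s)=-\E[\Delta h(z)\,G(s,z)]$. Now $|\Delta h|\le\sum_l\prod_{j\ne l}h_j$, and \eqref{eq:factor} gives $\tau\prod_{j\ne l}h_j\le C\log(1+4/z_l^2)$. So $\tau|\Delta h|$ is integrable. By \eqref{eq:Gtail},
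\[
s|\bar a'(s)|\le2\,\E\big[\tau|\Delta h|\,\mathbf 1_{\{\tau>s/2\}}\big]+Cse^{-cs}\longrightarrow0.\qedhere
\]
\end{proof}

We write $\av{\cdot}$ for the average over the $N$ experts and omit the index $i$ where possible. The subscript $0$ denotes an initial value. The outcome of training will be determined by
\begin{equation}\label{eq:Q}
Q\coloneqq\|a_+-a_-\|^2,\qquad\text{where}\quad a_\pm(s)\coloneqq\av{G(s,z_0^\pm)}.
\end{equation}

\begin{lem}\label{lem:Q}
The following assertions hold.
\begin{itemize}
\item[(i)] $N^\alpha\,\PP(Q>x)\to2c_kx^{-\gamma}$ for every $x>0$.
\item[(ii)] $\lim_{R\to\infty}\limsup_NN^\alpha\,\PP(\|a_\pm\|>R)=0$. Moreover, $\sup_N\E\|a_\pm\|_{L^2(S,\infty)}$ is finite and tends to $0$ as $S\to\infty$.
\item[(iii)] If $k\le3$, then $\sqrt NQ\to0$ in probability. If $k\ge4$, then $N^{2/k}Q\Rightarrow\cZ$.
\end{itemize}
\end{lem}
\begin{proof}
The variables $X_i=G(\cdot,z_0^{+,i})-G(\cdot,z_0^{-,i})$ are i.i.d.\ and symmetric in $L^2(0,\infty)$. With $\Sigma=\sum_iX_i$ we have $\sqrt Q=\|\Sigma\|/N$. Let $\tau_i^\pm=\tau(z_0^{\pm,i})$. By Lemma~\ref{lem:plateau}, $\|X_i\|=|\tau_i^+-\tau_i^-|^{1/2}+O(1)$, and hence $\PP(\|X_i\|>x)\sim2c_kx^{-2\gamma}$ as $x\to\infty$. Let $1<q<2\gamma$; note that $q<2$. Inserting independent random signs gives
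\begin{equation}\label{eq:moment}
\E\|\Sigma\|^q\le\E\Big(\sum_i\|X_i\|^2\Big)^{q/2}\le N\,\E\|X_1\|^q\le C_qN.
\end{equation}

The inequality of Hoffmann-J\o rgensen for independent symmetric vectors \cite[Proposition 6.7]{LT} states that
\[
\PP(\|\Sigma\|>2t+s)\le4\,\PP(\|\Sigma\|>t)^2+\PP\big(\max_i\|X_i\|>s\big).
\]
Take $t=\varepsilon N$ and $s=(\sqrt x-2\varepsilon)N$. By \eqref{eq:moment} the first term is $O(N^{2-2q})$, which is $o(N^{-\alpha})$ for $q$ close to $2\gamma$. A union bound on the second term and $\varepsilon\to0$ give the upper bound in (i). For the lower bound, the event $\{Q>x\}$ contains each event
\[
\{\|X_i\|>(\sqrt x+\varepsilon)N,\ \|\Sigma-X_i\|\le\varepsilon N\}.
\]
By independence and \eqref{eq:moment}, their probabilities sum to $(2c_k+o(1))(\sqrt x+\varepsilon)^{-2\gamma}N^{-\alpha}$. The probabilities of their pairwise intersections sum to $O(N^{-2\alpha})$. This proves (i).

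Since $\gamma>1/2$, the constant $C_0=\E\|G(\cdot,z)\|$ is finite. Together with the triangle inequality and dominated convergence, this gives the second claim in (ii). It also gives $\PP(\|a_-\|\le2C_0)\ge1/2$. By independence, $\PP(\|a_+\|>R+2C_0)\le2\,\PP(Q>R^2)$, and the first claim follows from (i).

If $k\le3$, we may take $q>4/3$ in \eqref{eq:moment}, so $Q=O_\PP(N^{2/q-2})=o_\PP(N^{-1/2})$. Let now $k\ge4$. Then $\gamma<1$ and $N^{2/k}Q=N^{-1/\gamma}\|\Sigma\|^2$. Replace $X_i$ by $\mathbf 1_{[0,\tau_i^+]}-\mathbf 1_{[0,\tau_i^-]}$. The differences are i.i.d., centered and bounded in norm, so $\|\Sigma\|$ changes by $O_\PP(\sqrt N)=o_\PP(N^{1/(2\gamma)})$. After this replacement, $N^{-1/\gamma}\|\Sigma\|^2$ becomes
\[
\int_0^\infty\big(\Pi_N^+(t)-\Pi_N^-(t)\big)^2\,\de t,\qquad\Pi_N^\pm(t)\coloneqq\#\{i:\tau_i^\pm>N^{1/\gamma}t\}.
\]
By Lemma~\ref{lem:plateau}(ii), the two independent point processes $\{N^{-1/\gamma}\tau_i^\pm\}$ converge in law on $(0,\infty]$ to Poisson processes with mean measure $(t,\infty]\mapsto c_kt^{-\gamma}$ \cite[Proposition 3.21]{Resnick}. The integral over $[\varepsilon,\infty)$ is an almost surely continuous functional of them. The integral over $[0,\varepsilon]$ has mean at most $C\varepsilon^{1-\gamma}$, for every $N$ and in the limit. Letting $\varepsilon\to0$ proves (iii).
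\end{proof}

We turn to the interacting system. Its residuals, multiplied by four, are
\begin{gather*}
r_1=\av{v^2+g(z^+)+g(z^-)},\qquad r_2=D-2M,\\
\text{where}\quad D\coloneqq\av{g(z^+)-g(z^-)},\qquad M\coloneqq\av{v\cos w}.
\end{gather*}
If $r_1=0$, then $r_2=0$ and the system is at an equilibrium. So almost surely $0<r_1\le3$ at all finite times. We use the \emph{internal time} $s(t)=\frac1{16}\int_0^tr_1$, with range $[0,s_*)$, and a prime denotes $\de/\de s$. With $\chi\coloneqq r_2/r_1$, equation \eqref{eq:flow} becomes $\theta'=\nabla f_1+\chi\nabla f_2$, that is,
\begin{equation}\label{eq:ode}
u'=\cos u\,(-v+\chi\cos w),\qquad w'=-\chi v\sin w,\qquad(z^\pm)'=(1\pm\chi)\nabla h(z^\pm).
\end{equation}
The region $|u|<\pi/2$ is invariant. With $E(s)=\int_0^s\chi$ we have $z^\pm=\Phi_{s\pm E}z_0^\pm$.

By \eqref{eq:ode}, $(\sin w/\cos u)'=-v^2\sin w/\cos u$. For $s\ge s'$ this gives $\sin^2w(s)\cos^2u(s')\le\sin^2w(s')$, and hence
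\begin{equation}\label{eq:monotone}
\sin^2w(s)\le\sin^2w(s')+v(s')^2\qquad(s\ge s').
\end{equation}

Let $\bar v(s)$ be the value of $v(s)$ when $\chi$ is replaced by $0$. It is monotone in $s$ and is an odd function of $u_0$ alone. Put
\[
p(s)\coloneqq\min(1,e^{-s/2}|\tan u_0|),\qquad\hat\chi(s)\coloneqq\int_0^se^{-(s-s')/2}|\chi(s')|\,\de s',\qquad\delta(s)\coloneqq\max_{[0,s]}|\chi|.
\]
Then $\hat\chi\le2\delta$ and $\E p(s)\le Ce^{-s/4}$. As long as $\delta\le1/4$, we have
\begin{gather}
|v|\le p+\hat\chi,\qquad|\bar v|\le p,\qquad|v-\bar v|+|w-w_0|\le2\int_0^s|\chi|,\label{eq:basic}\\
a_+(2s)\le r_1\le2\av p+2\hat\chi^2+a_+(s/2)+a_-(s/2).\label{eq:r1}
\end{gather}
Indeed, $(\tan u)'=-\tan u+\chi\cos w/\cos u$, so $|\tan u|'\le-\frac12|\tan u|+|\chi|$, which gives the first two bounds. Next, $(\operatorname{artanh}v)'=-v+\chi\cos w$, and the drift $-v$ is decreasing, so $|\operatorname{artanh}v-\operatorname{artanh}\bar v|\le\int_0^s|\chi|$. Finally, \eqref{eq:r1} follows from $|E|\le s/4$ and the monotonicity of $a_\pm$.

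Let $\eta$ be the supremum of $|\av{\Psi(s)}-\E\Psi(s)|$ over $s\ge0$ and over the following choices of $\Psi(s)$, where $w_0$ is taken in $[0,2\pi)$:
\[
G(s,z_0^\pm),\quad\partial_sG(s,z_0^\pm),\quad p(s),\quad\bar v(s)\cos w_0,\quad\bar v(s)^3\cos w_0,\quad\mathbf 1_{\{w_0\le s\}},\quad(\cos^2w_0-v_0^2)_+.
\]
Clearly $\eta>0$. All these functions have bounded total variation; for $\partial_sG$ this follows from \eqref{eq:G2}. Hence Lemma~\ref{lem:DKW} gives
\begin{equation}\label{eq:eta}
\PP(\eta>\varepsilon)\le Ce^{-cN\varepsilon^2}.
\end{equation}
For a small constant $\eta_0>0$, to be fixed in the next two lemmas, define
\[
\Omega_N\coloneqq\Big\{\eta\le\eta_0,\ \int_0^\infty\av p\,\de s\le4\Big\}.
\]
The variable $\int_0^\infty p\le2+2\log^+|\tan u_0|$ has an exponential moment and mean less than $4$. By Chernoff's bound and \eqref{eq:eta}, $\PP(\Omega_N^c)\le Ce^{-cN}$.

Let $\kappa_N(s)\coloneqq\av{\cos^2w(s)}$ and $\kappa_0\coloneqq\frac12\E(\cos^2w_0-v_0^2)_+>0$. We take $\eta_0\le\kappa_0$. Then \eqref{eq:monotone} with $s'=0$ gives
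\begin{equation}\label{eq:kappa0}
\kappa_N(s)\ge\kappa_0\qquad\text{for all $s$, on }\Omega_N.
\end{equation}
The next lemma shows that the direction of the residual stays close to its mean-field value for all times, however long some experts remain on the plateau.

\begin{lem}\label{lem:sup}
If $\eta_0$ is small enough, then on $\Omega_N$ we have $s_*=\infty$, and for all $s\ge0$
\[
|\chi(s)|\le\tfrac14,\qquad|\chi(s)|+|M(s)|\le C\eta.
\]
\end{lem}
\begin{proof}
\emph{Bounded internal times.} Fix $S$ and assume $\eta\le\bar a(2S)/2$. The variables $\bar v\cos w_0$ and $\bar v^3\cos w_0$ are centered, and $D=a_+(s+E)-a_-(s-E)$. At $s=0$, and then as long as $s\le S$ and $\delta\le1/4$, the bounds \eqref{eq:basic} and \eqref{eq:r1} give
\[
r_1\ge\tfrac12\bar a(2S),\qquad|r_2|\le4\eta+C\int_0^s|\chi|.
\]
By Gr\"onwall's inequality and continuity, $\delta(s)\le C_S\eta$ for $s\le S$, provided that $\eta_0$ is small in terms of $S$.

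\emph{Large internal times.} Let $K_{jl}=\av{\nabla f_j\cdot\nabla f_l}$, so that $r_j'=-K_{j1}-\chi K_{j2}$. Then
\[
r_1\chi'=r_2'-\chi r_1'=-(1-\chi^2)K_{12}-(K_{22}-K_{11})\chi.
\]
Put $A_\pm=\av{|\nabla h(z^\pm)|^2}=-a_\pm'(s\pm E)$. Since $\de\theta_1^2+\de\theta_2^2=2(\de u^2+\de w^2)$, formula \eqref{eq:f12uw} gives
\[
K_{12}=-2M+2\av{v^3\cos w}+A_+-A_-,\qquad K_{22}-K_{11}=2\av{\cos^2w-2v^2\cos^2w+v^4}.
\]
Substituting $2M=D-\chi r_1$ and using \eqref{eq:kappa0}, we obtain, for $|\chi|\le1$,
\begin{equation}\label{eq:riccati}
r_1\chi'=(1-\chi^2)B-\Gamma\chi,\qquad B=D-A_++A_--2\av{v^3\cos w},\qquad\Gamma\ge2\kappa_0-4\av{v^2}.
\end{equation}

Let $\epsilon(S)=\sup_{s\ge S/2}s\,(|\bar a'(s)|+\E p(s))$. By Lemma~\ref{lem:plateau}(iii), $\epsilon(0)<\infty$ and $\epsilon(S)\to0$ as $S\to\infty$. Suppose that $s\ge S$ and $\delta=\delta(s)\le1/4$. Since $|E|\le\delta s$, the definition of $\eta$ and \eqref{eq:G2} give
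\begin{equation}\label{eq:Dbound}
|D|+|A_+-A_-|\le4\eta+C\epsilon(S)\delta.
\end{equation}
Treating the cases $p\ge\delta$ and $p<\delta$ separately in \eqref{eq:basic}, we find
\[
|v^3\cos w-\bar v^3\cos w_0|\le Cp\min(1,\delta s)+C\delta^3.
\]
Also $\av p\min(1,\delta s)\le\eta+\delta s\,\E p(s)$. Consequently, with $C_1$ independent of $S$,
\[
|B|\le C_1\big(\eta+\epsilon(S)\delta+\delta^3\big),\qquad\av{v^2}\le C_1\big(e^{-S/4}+\eta+\delta^2\big).
\]

Choose $S$ large and $\delta_0\le1/4$ small, so that $C_1(\epsilon(S)+\delta_0^2)\le\kappa_0/2$ and so that $\Gamma\ge\kappa_0$ whenever $s\ge S$ and $\delta,\eta\le\delta_0$. Then take $C_2>\max(1,C_S,2C_1/\kappa_0)$ and $\eta_0\le\delta_0/C_2$. Suppose that $|\chi|$ reaches $C_2\eta$. The first time at which this happens is larger than $S$, and at that time \eqref{eq:riccati} gives $r_1|\chi|'\le C_1\eta-\kappa_0C_2\eta/2<0$. This is impossible, so $|\chi|<C_2\eta\le1/4$ on $[0,s_*)$.

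If $s_*$ were finite, \eqref{eq:r1} would give $\de s/\de t\ge a_+(2s_*)/16>0$ for all $t$, a contradiction. Finally, $2M=D-\chi r_1$ is $O(\eta)$ by \eqref{eq:Dbound} with $S=0$.
\end{proof}

We now reduce the motion of the angles $w$ to one scalar function. On $\Omega_N$ define
\[
\xi(s)\coloneqq\int_0^se^{-(s-s')}\chi(s')\,\de s',\qquad\rho(s)\coloneqq\int_0^s\xi^2,\qquad\rho_N\coloneqq\rho(\infty),
\]
and set $\rho_N=0$ off $\Omega_N$. Put also
\[
H(S)\coloneqq\int_{S/2}^\infty\big(\av p+a_+^2+a_-^2\big)\,\de s,\qquad\cE\coloneqq2\kappa_N\xi-(a_+-a_-).
\]

\begin{lem}\label{lem:reduction}
If $\eta_0$ is small enough, then on $\Omega_N$, for all $0\le S\le s<\infty$,
\begin{gather}
\int_S^s\cE^2\le C\eta H(S)+C\eta^4\big(1+\rho(s)\big),\label{eq:red1}\\
\big\langle|w(s)-Y_{\rho(s)-\rho(S)}w(S)|\big\rangle\le Ce^{2\rho(s)}\Big(\eta\int_S^\infty\av p+\eta^2\Big).\label{eq:red2}
\end{gather}
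Moreover, almost surely on $\Omega_N$,
\begin{equation}\label{eq:red3}
\rho_N\le C\big(Q+\eta H(0)+\eta^4\big)<\infty\qquad\text{and}\qquad\cL(\Theta_\infty^N)=0.
\end{equation}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:sup}, $|\xi|\le\hat\chi\le C\eta$. By Young's inequality, $\int_0^s\hat\chi^2\le4\int_0^s\chi^2$.

\emph{Step 1: $v$ follows $\xi\cos w$.} Let $\mathfrak e=v-\xi\cos w$. Since $\xi'=\chi-\xi$, equation \eqref{eq:ode} gives
\[
\mathfrak e'=-\mathfrak e+v^2(v-\chi\cos w)-\xi\chi v\sin^2w.
\]
By \eqref{eq:basic}, the last two terms are $O(p+\eta^2\hat\chi)$. Both $e^{s/2}p$ and $e^{s/2}\hat\chi$ are nondecreasing, and $|\mathfrak e(0)|\le p(0)$. Duhamel's formula therefore yields
\begin{equation}\label{eq:slave}
|\mathfrak e|\le C(p+\eta^2\hat\chi).
\end{equation}

\emph{Step 2: an $L^2$ bound on $\chi$.} With $r=(r_1,r_2)$ we have $\av{|\theta'|^2}=-r_1'-\chi r_2'=-\sqrt{1+\chi^2}\,|r|'$. Hence $\int_0^\infty\av{u'^2}\le C$. From $\chi\cos u\cos w=u'+v\cos u$ we get $\chi^2\cos^2w\le2u'^2+3v^2$. By \eqref{eq:slave}, $v^2\le C(\xi^2+p+\eta^4\hat\chi^2)$. We average, integrate and use \eqref{eq:kappa0}. For small $\eta_0$ the term with $\eta^4$ is absorbed, and we obtain
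\begin{equation}\label{eq:L2}
\int_0^s(\chi^2+\hat\chi^2)\le C\big(1+\rho(s)\big).
\end{equation}

\emph{Step 3: proof of \eqref{eq:red1}.} Since $2M=D-\chi r_1$,
\[
\cE=2(\kappa_N\xi-M)-\chi r_1+(D-a_++a_-).
\]
The quantity $\kappa_N\xi-M=-\av{\mathfrak e\cos w}$ is $O(\eta)$ by Lemma~\ref{lem:sup}, and it is $O(\av p+\eta^2\hat\chi)$ by \eqref{eq:slave}. So its square is at most $C(\eta\av p+\eta^4\hat\chi^2)$. By \eqref{eq:r1},
\[
(\chi r_1)^2\le C\eta^2\big(\av p+a_+(s/2)^2+a_-(s/2)^2\big)+C\eta^4\hat\chi^2.
\]
For the last term let $\delta=\sup|\chi|$, and let $a$ be either of $a_\pm$. As $a$ is nonnegative and nonincreasing,
\[
|a(s\pm E)-a(s)|^2\le a((1-\delta)s)^2-a((1+\delta)s)^2.
\]
A change of variables shows that the integral of the right-hand side over $[S,\infty)$ is at most
\[
C\delta\Big(\int_S^\infty a^2+S\,a(3S/4)^2\Big)\le C\eta\int_{S/2}^\infty a^2.
\]
These three bounds and \eqref{eq:L2} prove \eqref{eq:red1}.

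\emph{Step 4: proof of \eqref{eq:red2}.} Let $\tilde\rho=\rho+\xi^2/2$. Then $\tilde\rho'=\chi\xi$, and
\[
w'=-\tilde\rho'\sin w\cos w-\chi\mathfrak e\sin w.
\]
Hence the derivative of $\sigma\mapsto Y_{\tilde\rho(s)-\tilde\rho(\sigma)}w(\sigma)$ on $[S,s]$ is at most $Ce^{\rho(s)}|\chi\mathfrak e|$ in absolute value. By \eqref{eq:slave} and \eqref{eq:L2},
\[
\int_S^s\av{|\chi\mathfrak e|}\le C\eta\int_S^\infty\av p+C\eta^2\big(1+\rho(s)\big).
\]
Replacing $\tilde\rho$ by $\rho$ costs $C\eta^2$. This proves \eqref{eq:red2}.

\emph{Step 5: proof of \eqref{eq:red3}.} By \eqref{eq:kappa0} and \eqref{eq:red1}, $4\kappa_0^2\rho(s)\le2Q+C\eta H(0)+C\eta^4(1+\rho(s))$. For small $\eta_0$ this gives the bound on $\rho_N$, which is finite by Lemma~\ref{lem:plateau}(i). Then $\chi\in L^2(0,\infty)$ by \eqref{eq:L2}, so $\hat\chi(s)\to0$. By \eqref{eq:r1}, $r_1\to0$, and so $r_2=\chi r_1\to0$.
\end{proof}

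Let $\lambda_s$ be the empirical measure of the points $\iota(w^i(s))$. The empirical measure of the $w_0^i$ is within $\W_1$-distance $2\pi\eta$ of the uniform law. So \eqref{eq:red2} with $S=0$ gives, on $\Omega_N$,
\begin{equation}\label{eq:W1}
\W_1(\lambda_s,\nu_{\rho(s)})+|\kappa_N(s)-\kappa(\rho(s))|\le Ce^{2\rho(s)}\eta.
\end{equation}

\begin{lem}\label{lem:final}
The following assertions hold.
\begin{itemize}
\item[(i)] $N^\alpha\,\PP(\rho_N>\varrho)\to2c_k\Lambda(\varrho)^{-\gamma}$ for every $0<\varrho<\infty$.
\item[(ii)] For every $\varepsilon>0$, outside an event of probability at most $C_\varepsilon e^{-c_\varepsilon N}$,
\[
\W_2(\mu_{\Theta_\infty^N},\nu_{\rho_N})\le\varepsilon\qquad\text{and}\qquad|\dist_\infty^N-\omega(\rho_N)|\le\varepsilon.
\]
\end{itemize}
\end{lem}
\begin{proof}
(i) On $\Omega_N\cap\{H(0)\le R\}$ we have $Q\le R$, and so $\rho_N\le C_R$ by \eqref{eq:red3}. A change of variables gives $\Lambda(\rho_N)=\|2\kappa(\rho(\cdot))\xi\|^2$. By \eqref{eq:W1} and \eqref{eq:red1}, on this event
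\[
\big|\sqrt{\Lambda(\rho_N)}-\sqrt Q\big|\le C_R\sqrt\eta.
\]
By \eqref{eq:eta}, the right-hand side exceeds a given positive number only with exponentially small probability. By Lemma~\ref{lem:Q}(ii), $\limsup_NN^\alpha\,\PP(\Omega_N\cap\{H(0)>R\})$ tends to $0$ as $R\to\infty$. The claim now follows from Lemma~\ref{lem:Q}(i).

(ii) We first show that on $\Omega_N$, for every $R\ge1$,
\begin{equation}\label{eq:global}
\sup_{s\ge0}\W_1(\lambda_s,\nu_{\rho(s)})\le Ce^{-R/2}+C_R\eta.
\end{equation}
While $\rho(s)\le R$, this follows from \eqref{eq:W1}. Suppose that $\rho(s_R)=R$. Since $|\xi|\le C\eta$, we have $s_R\ge c/\eta^2$, so $\av{|v(s_R)|}\le C\eta$ by \eqref{eq:basic}. By \eqref{eq:W1},
\[
\av{|\sin w(s_R)|}\le\sqrt{1-\kappa(R)}+C_R\eta\le e^{-R/2}+C_R\eta.
\]
By \eqref{eq:monotone}, after time $s_R$ each angle stays in one connected component of the set $\{w:|\sin w|\le|\sin w(s_R)|+|v(s_R)|\}$. Therefore
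\[
|w(s)-w(s_R)|\le\pi\big(|\sin w(s_R)|+|v(s_R)|\big)\qquad(s\ge s_R).
\]
Likewise $|Y_\varrho w-Y_Rw|\le\pi|\sin Y_Rw|$ for $\varrho\ge R$. So both $\lambda_s$ and $\nu_{\rho(s)}$ move by at most $Ce^{-R/2}+C_R\eta$ after time $s_R$, which proves \eqref{eq:global}.

Since $g(z)\ge\cos^2(z_l/2)$ for each $l$, we have $|\theta-\iota(w)|^2\le C(v^2+g(z^+)+g(z^-))$. Hence
\begin{equation}\label{eq:project}
\W_2^2(\mu_{\Theta_t^N},\lambda_{s(t)})\le Cr_1.
\end{equation}
Letting $t\to\infty$ and using \eqref{eq:red3}, \eqref{eq:global} and \eqref{eq:eta} proves the first inequality in (ii).

For the second, fix $S$, assume $\eta\le\bar a(2S)/2$, and let $t_0=32S/\bar a(2S)$. By \eqref{eq:r1} and \eqref{eq:mf}, both $s(t_0)$ and $\bar s(t_0)$ are at least $S$. The independent particles solve \eqref{eq:ode} with $\chi=0$ in the time $\bar s$, so the bounds \eqref{eq:r1} and \eqref{eq:project} apply to them too, with $\lambda_0$ in place of $\lambda_s$. Thus, for $t\ge t_0$,
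\[
\W_2^2(\mu_{\Theta_t^N},\lambda_{s(t)})+\W_2^2(\mu_{\ov\Theta{}_t^N},\lambda_0)\le C\big(e^{-S/4}+\bar a(S/2)+\eta\big).
\]
Choose $S$ and $R$ large, and then require $\eta$ to be below a small constant. By \eqref{eq:global},
\[
\big|\W_2(\mu_{\Theta_t^N},\mu_{\ov\Theta{}_t^N})-\omega(\rho(s(t)))\big|\le\varepsilon\qquad(t\ge t_0).
\]
For $t\le t_0$, both terms are at most $\varepsilon$ outside an exponentially unlikely event, by Proposition~\ref{prop:finite}a and $\rho(s(t))\le C\eta^2t_0$. Taking the supremum over $t$ concludes the proof, because $\omega(\rho(s(t)))$ increases to $\omega(\rho_N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LD}]
Item a follows from \eqref{eq:red3}. By Lemma~\ref{lem:final}(ii), outside an exponentially unlikely event, $\dist_\infty^N$ and $F_N(\Theta^N_\infty,x_*)$ are as close as we wish to $\omega(\rho_N)$ and $\frac12\tanh(\rho_N/2)$. These are continuous and strictly increasing functions of $\rho_N$, so Lemma~\ref{lem:final}(i) gives the limits in item b. In particular $\log\PP(\dist_\infty^N>\varepsilon)\sim-\alpha\log N$ for $0<\varepsilon<\pi/\sqrt6$, which gives the statement on speeds.

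For item c, the curve $\mathcal C=\{\nu_\varrho:0\le\varrho\le\infty\}$ is compact, so $I$ has compact sublevel sets. Let $A$ be closed. If $\nu_0\in A$, there is nothing to prove. Otherwise $A$ is at positive distance from $\nu_0$, and Lemma~\ref{lem:final} gives $\PP(\mu_{\Theta_\infty^N}\in A)=O(N^{-\alpha})$. If $A$ is disjoint from $\mathcal C$, this probability is exponentially small by Lemma~\ref{lem:final}(ii).

Let $A$ be open. If $\nu_0\in A$, the probability tends to one. If $A$ meets $\mathcal C$, it contains a neighborhood of an arc $\{\nu_\varrho:\varrho_1\le\varrho\le\varrho_2\}$ with $0<\varrho_1<\varrho_2<\infty$. By Lemma~\ref{lem:final},
\[
\liminf_NN^\alpha\,\PP(\mu_{\Theta_\infty^N}\in A)\ge2c_k\big(\Lambda(\varrho_1)^{-\gamma}-\Lambda(\varrho_2)^{-\gamma}\big)>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CLT}]
We work on $\Omega_N$, and constants may now depend on $\phi$. Let $\varphi=\phi\circ\iota$, with derivative $\dot\varphi$. By \eqref{eq:red3}, $\int\phi\,\de\mu_{\Theta_\infty^N}=\av{\varphi(w(\infty))}$. Integration by parts gives $J(\phi)=-\E[\dot\varphi(w_0)\sin w_0\cos w_0]$. We will prove that
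\begin{equation}\label{eq:expansion}
\av{\varphi(w(\infty))}=\av{\varphi(w_0)}+J(\phi)\,Q+o_\PP(1/L_N).
\end{equation}
The first term on the right satisfies the classical CLT and is independent of $Q$. So \eqref{eq:expansion} and Lemma~\ref{lem:Q}(iii) imply the theorem.

By \eqref{eq:eta}, Lemma~\ref{lem:Q} and \eqref{eq:red3}, the sequences $\sqrt N\eta$, $L_NQ$, $H(0)$ and $L_N\rho_N$ are tight. Moreover, $H(S)\to0$ in probability as $S\to\infty$, uniformly in $N$. Since $|\cE|\le C\eta$, the bound \eqref{eq:red1} gives, for every $S$,
\[
\|\cE\|^2\le CS\eta^2+C\eta H(S)+C\eta^4(1+\rho_N).
\]
Letting $N\to\infty$ and then $S\to\infty$ shows that $\|\cE\|^2=o_\PP(1/L_N)$. By \eqref{eq:W1}, $\sup_s|2\kappa_N(s)-1|\to0$ in probability. Since $\rho_N=\|\xi\|^2$ and $2\kappa_N\xi=a_+-a_-+\cE$, we conclude that
\begin{equation}\label{eq:rhoQ}
\rho_N=Q+o_\PP(1/L_N).
\end{equation}

Fix $S$. By \eqref{eq:ode}, \eqref{eq:basic} and Lemma~\ref{lem:sup},
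\[
|\av{\varphi(w)}'|=|\chi|\,|\av{v\,\dot\varphi(w)\sin w}|\le C\eta\big(|\av{\bar v(s)\dot\varphi(w_0)\sin w_0}|+\eta s\big).
\]
The last average is a mean of bounded, centered, independent variables, so its expected absolute value is at most $C/\sqrt N$. Hence
\begin{equation}\label{eq:early}
\sup_{s\le S}|\av{\varphi(w(s))}-\av{\varphi(w_0)}|=O_\PP(1/N).
\end{equation}
For later times, let $s\to\infty$ in \eqref{eq:red2} and expand $\varphi(Y_\varrho w)$ in $\varrho$. This gives
\begin{align*}
\av{\varphi(w(\infty))}-\av{\varphi(w(S))}={}&-(\rho_N-\rho(S))\,\av{\dot\varphi(w(S))\sin w(S)\cos w(S)}\\
&+O\big(\rho_N^2+e^{2\rho_N}(\eta H(S)+\eta^2)\big).
\end{align*}
Here $\rho(S)\le CS\eta^2$, and the average on the right tends to $-J(\phi)$ in probability, by \eqref{eq:basic} and the law of large numbers. Together with \eqref{eq:rhoQ} and \eqref{eq:early}, this bounds $L_N$ times the error in \eqref{eq:expansion} by $o_\PP(1)+Ce^{2\rho_N}\sqrt N\eta\,H(S)$. Letting $N\to\infty$ and then $S\to\infty$ proves \eqref{eq:expansion}.
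\end{proof}

\section{Conclusions}\label{sec:concl}
On bounded time intervals, a uniformly initialized mixture of QNNs is exponentially equivalent to its independent copy at every speed $o(N)$, and not at speed $N$ unless the model is trivial. On the infinite interval, the circuits \eqref{eq:example} admit exactly the speeds $o(\log N)$, and for $k\ge4$ they violate the CLT at the end of training. This happens although they fit the data with probability exponentially close to one and satisfy propagation of chaos uniformly in time. These two properties are therefore not sufficient for a time-uniform CLT or for exponentially small deviation probabilities.

Our results concern one explicit family with $k$ fixed. We do not claim that a logarithmic speed holds uniformly in time for every circuit. Some questions remain open.
\begin{itemize}
\item The label $y_1$ is the largest value of $f(\cdot,x_1)$, and the mean-field limit is computed by symmetry. Can polynomial deviation probabilities persist on an open set of labels?
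\item In our examples $\bar s(t)\to\infty$, so the square root of the mean-field loss is not integrable in time, and they lie outside the regime of \cite{GB}. How fast can the mean-field loss decay in a model with large deviations at speed $\log N$?
\item Which speeds between $\log N$ and $N$ occur at the end of training for circuits of the form \eqref{eq:model}?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{BH} W.~Braun and K.~Hepp, \emph{The Vlasov dynamics and its fluctuations in the $1/N$ limit of interacting classical particles}, Comm. Math. Phys., 56 (1977), pp.~101--113.
\bibitem{Cerezo} M.~Cerezo, A.~Sone, T.~Volkoff, L.~Cincio, and P.~J. Coles, \emph{Cost function dependent barren plateaus in shallow parametrized quantum circuits}, Nat. Commun., 12 (2021), 1791.
\bibitem{CRBV} Z.~Chen, G.~M. Rotskoff, J.~Bruna, and E.~Vanden-Eijnden, \emph{A dynamical central limit theorem for shallow neural networks}, Adv. Neural Inf. Process. Syst., 33 (2020); arXiv:2008.09623.
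\bibitem{DG} D.~A. Dawson and J.~G\"artner, \emph{Large deviations from the McKean--Vlasov limit for weakly interacting diffusions}, Stochastics, 20 (1987), pp.~247--308.
\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.
\bibitem{Dob} R.~L. Dobrushin, \emph{Vlasov equations}, Funct. Anal. Appl., 13 (1979), pp.~115--123.
\bibitem{GB} M.~Glasgow and J.~Bruna, \emph{Uniform-in-time weak propagation-of-chaos in shallow neural networks}, arXiv:2605.22010.
\bibitem{GNS} A.~Guillin, B.~Nectoux, and P.~Stos, \emph{Uniform-in-time concentration in two-layer neural networks via transportation inequalities}, arXiv:2603.01842.
\bibitem{HW} C.~Hirsch and D.~Willhalm, \emph{Large deviations of one-hidden-layer neural networks}, arXiv:2403.09310.
\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
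\bibitem{Loj} S.~\L ojasiewicz, \emph{Sur les trajectoires du gradient d'une fonction analytique}, in Seminari di Geometria 1982--1983, Universit\`a di Bologna, 1984, pp.~115--117.
\bibitem{Massart} P.~Massart, \emph{The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality}, Ann. Probab., 18 (1990), pp.~1269--1283.
\bibitem{MH} A.~Melchor Hernandez, \emph{On a central limit theorem and Sanov's principle for quantum neural networks}, arXiv:2606.21721.
\bibitem{MPD} A.~Melchor Hernandez, D.~Pastorello, and G.~De Palma, \emph{Mean-field limit from general mixtures of experts to quantum neural networks}, arXiv:2501.14660.
\bibitem{Nagaev} S.~V. Nagaev, \emph{Large deviations of sums of independent random variables}, Ann. Probab., 7 (1979), pp.~745--789.
\bibitem{RC} N.~Razin and N.~Cohen, \emph{Implicit regularization in deep learning may not be explainable by norms}, Adv. Neural Inf. Process. Syst., 33 (2020).
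\bibitem{Resnick} S.~I. Resnick, \emph{Extreme Values, Regular Variation, and Point Processes}, Springer, 1987.
\bibitem{WY} Y.~Wang and J.~Yang, \emph{Identical mean-field predictions, exponentially different width requirements}, arXiv:2612.44103.
\end{thebibliography}

\end{document}
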